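# A Logarithmic Lower Bound for the Bandwagon Bias Model: Time to Structural Balance from Gaussian Opinions on Three or More Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandwagon bias model of De Pasquale and Valcher, a group of agents either reaches structural balance in finitely many steps or sees its opinions vanish. Simulations with Gaussian initial opinions suggest that balance arrives quickly. We prove a limit to this speed. Fix the number $m\ge3$ of topics, let the initial opinions be independent standard Gaussians, and let the number $N$ of agents grow. With high probability, balance is not reached by time $\tau_N$ whenever $t_N-\tau_N\to+\infty$, where
$$t_N=\frac{\log N}{2\log\lambda},\qquad \lambda=\frac{3m+2+\sqrt{9m^2+8m}}{2(m+1)}.$$
The bound persists if a small fixed fraction of the agents may be disregarded. In that form it is optimal: for every constant $s$, such approximate balance is reached by time $t_N-s$ with probability bounded away from zero. As a consequence of the lower bound, the final opinions are polynomially small in $N$, with an explicit exponent.

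**Keywords:** Opinion dynamics, structural balance, convergence time, mean-field limit.

## 1. Introduction

Structural balance theory describes groups that split into at most two internally friendly and mutually hostile factions [1]. Several dynamical models explain how such a split may arise. In those of Marvel et al. [2] and Mei et al. [3], the appraisals evolve on their own. Liu et al. [4] coupled them with the agents' opinions on several topics.

De Pasquale and Valcher [5] simplified the model of [4] by retaining only the signs of the appraisals. They proved that a trajectory either reaches a balanced equilibrium in finite time or tends to zero. With one topic, a single step suffices. With more topics they give no estimate of the time, but their simulations, with Gaussian data, up to 100 agents and up to 10 topics, show short transients. This leaves open how far "finite time" can be improved for typical data, and how much of the initial opinions survives the transient.

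We address both questions for independent Gaussian opinions, fixed $m\ge3$ and $N\to\infty$. Until shortly before time $t_N$, every agent keeps almost all of its initial appraisals, while the opinions shrink geometrically. This gives a lower bound on the time to balance and an upper bound on the final opinions. For $m\ge6$ the final opinions are asymptotically weaker than the plain average of the initial ones.

The time bound is optimal for approximate balance, in the sense stated in the abstract. If one topic has a slightly larger variance than the others, we determine the time to approximate balance up to an additive constant, with high probability. We prove no upper bound on the time to exact balance.

Escape from an unstable mean-field equilibrium on a logarithmic time scale is known in other particle systems, see Han-Kwan and Nguyen [6]. The closest work is that of Bruno, Pasqualotto and Agazzi [7], who identify the dominant spherical harmonic and the escape time for a continuous-time model of transformers. We share their division of the trajectory into a perturbative phase and a collapse phase. Their interaction kernel is smooth, whereas here it is a sign, and the $N$-agent update is discontinuous.

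Our main step is to show that this update can nevertheless be linearized, simultaneously for all small perturbations. The proof uses three known ideas:

- the smoothing of the Funk transform in dimension at least three, exploited for a different iteration in [8];
- the cut norm sampling argument of Rudelson and Vershynin [9];
- the extension of eigenvectors to eigenfunctions used in [10].

The collapse phase is handled by a comparison principle specific to the model.

Section 2 presents the model and its linearization. Section 3 studies the mean-field trajectories, and Section 4 shows that finite groups follow them. Section 5 contains the main theorem, and Section 6 draws conclusions. One technical proof is in the Appendix.

**Notation.** We write $S$ for the unit sphere of $\mathbb R^m$, $\sigma$ for its uniform probability measure, $\hat x=x/|x|$, and $\Pi_u=I-uu^\top$. Vectors are split as $x=(x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^{m-1}$. For arrays $f=(f_1,\dots,f_N)$ of vectors we set
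$$\langle f,f'\rangle=\frac1N\sum_if_i\cdot f_i',\qquad \|f\|=\langle f,f\rangle^{1/2},\qquad\|f\|_\infty=\max_i|f_i|.$$
Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $m$. "With high probability" (w.h.p.) means with probability tending to one, and $O_P,o_P$ denote orders in probability.

By symmetry,
$$\int \operatorname{sgn}(x\cdot v)\,v\,d\sigma(v)=c\,\hat x,\qquad c:=\int|v^\parallel|\,d\sigma=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)}.\tag{1}$$
The spherical gradient and Laplacian are $\nabla_S$ and $\Delta$. For a function $h$ on $S$, $\nabla h(u)=h(u)u+\nabla_Sh(u)$ is the gradient of its 1-homogeneous extension. The Funk transform $\mathcal Fh(u)$ is the average of $h$ over the unit vectors orthogonal to $u$. The cosine transform is $\mathcal Ch(u)=c^{-1}\int|u\cdot v|h(v)\,d\sigma(v)$.

On spherical harmonics of degree $\ell$, the operator $-\Delta$ multiplies by $n_\ell=\ell(\ell+m-2)$, and $\mathcal C$ multiplies by $\nu_\ell$, where [11]
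$$\nu_0=1,\qquad\nu_1=0,\qquad\nu_{\ell+2}=-\frac{\ell-1}{\ell+m+1}\,\nu_\ell.\tag{2}$$

We use two standard facts on Vapnik–Chervonenkis classes, see [12, Theorems 2.6.7 and 2.14.1] and [13, Theorem 5.1].

**Lemma 1 (Uniform sampling bounds).** *Let $Z_1,\dots,Z_N$ be i.i.d. random vectors. Consider a family of functions, or of sets, that is semialgebraic jointly in the argument and the parameters, with complexity bounded in terms of $m$.*

*i) If all the functions $\phi$ satisfy $|\phi|\le\Phi$, then*
$$\mathbb E\sup_\phi\Big|\frac1N\sum_j\phi(Z_j)-\mathbb E\phi(Z_1)\Big|\le C\big(\mathbb E\Phi(Z_1)^2/N\big)^{1/2}.$$

*ii) With probability at least $1-1/N$, every set $E$ of the family contains at most $2N\,\mathbb P(Z_1\in E)+C\log N$ of the points.*

## 2. The model: rescaling, mean-field dynamics and linearization

The $i$-th row $y_i(t)$ of $\mathbf Y(t)\in\mathbb R^{N\times m}$ lists the opinions of agent $i$, and $\mathbf X(t)$ is the appraisal matrix. The model of [5] is
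$$\mathbf X(t+1)=\operatorname{sgn}\big(\mathbf Y(t)\mathbf Y(t)^\top\big),\qquad\mathbf Y(t+1)=\frac1N\mathbf X(t+1)\mathbf Y(t).\tag{3}$$

**Definition 2 (Time to balance).** The matrix $\mathbf X$ is *$\varepsilon$-balanced* if there are a set of at least $(1-\varepsilon)N$ agents and signs $s_i\in\{-1,1\}$ such that $X_{ij}=s_is_j$ on that set. We let $T_\varepsilon\le\infty$ be the first $t\ge1$ at which $\mathbf X(t)$ is $\varepsilon$-balanced. Thus $T_0\ge T_\varepsilon$, and $T_0$ is the time to structural balance.

Our main interest is in isotropic data, but the proof of optimality needs a slightly larger family of laws.

**Assumption 1 (Initial opinions).** *The number $m\ge3$ is fixed. Under the law $\mathbb P_\kappa$, with $\kappa\in[0,1/4]$, we have $y_i(0)=Bg_i$, where the $g_i$ are independent standard Gaussian vectors and*
$$B=I+\kappa\,(\mathbf e_1\mathbf e_1^\top-I/m).$$

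Since (3) is invariant under scaling, $\mathbb P_0$ is the setting simulated in [5]. Set $u_i=\hat g_i$ and $x_i(t)=c^{-t}y_i(t)/\mathbb E|g_1|$. Then
$$x_i(t+1)=\Psi_{x(t)}(x_i(t)),\qquad\Psi_x(w):=\frac1{cN}\sum_j\operatorname{sgn}(w\cdot x_j)\,x_j.$$
The corresponding *mean-field dynamics* acts on maps $F_t:S\to\mathbb R^m$:
$$F_0(u)=Bu,\qquad F_{t+1}=G_t\circ F_t,\qquad G_t(w)=\frac1c\int\operatorname{sgn}(w\cdot F_t(v))\,F_t(v)\,d\sigma(v).\tag{4}$$

If $\kappa=0$, then (1) gives $F_t(u)=u$ for all $t$. The formal linearization of (4) at this fixed point is the operator $L=\Pi+K$ on $L^2(\sigma;\mathbb R^m)$, where $(\Pi f)(u)=\Pi_uf(u)$ and
$$Kf(u)=\frac1c\int\operatorname{sgn}(u\cdot v)f(v)\,d\sigma(v)+(m-1)\,\mathcal F\big[v\mapsto(u\cdot f(v))\,v\big](u).$$
We will describe it through the matrices
$$M_\ell=\begin{bmatrix}1+n_\ell\nu_\ell&n_\ell\nu_\ell\\ \nu_\ell&\nu_\ell\end{bmatrix}.$$
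The eigenvalues of the positive matrix $M_2$ solve $(m+1)z^2-(3m+2)z+1=0$. The larger one is the number $\lambda$ of the abstract, and $5/2<\lambda<3$.

**Lemma 3 (Dominant eigenvalue).** *One has $(1+n_2)\nu_2<2$, and $(1+n_\ell)|\nu_\ell|\le1$ for $\ell\ne2$. The operator $L$ is self-adjoint and has norm $\lambda$. If $\chi$ is a spherical harmonic of degree two, then $\varphi(u)=\frac\lambda{\lambda-1}\nabla_S\chi(u)+\chi(u)u$ satisfies $L\varphi=\lambda\varphi$.*

*Proof.* For $\ell=0,2,4$, the numbers $(1+n_\ell)|\nu_\ell|$ are $1$, $\frac{2m+1}{m+1}$ and $\frac{4m+9}{(m+1)(m+3)}<1$. For even $\ell\ge4$, passing from $\ell$ to $\ell+2$ multiplies them by at most
$$\frac{(\ell-1)(\ell+2)(\ell+m)}{\ell(\ell+m-2)(\ell+m+1)}<1.$$

The operator $K$ is bounded and self-adjoint because $\mathcal F$ is. For smooth $f$ put
$$h_f(u)=\frac1c\int\operatorname{sgn}(u\cdot v)\,u\cdot f(v)\,d\sigma(v).$$
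For $u\in S$, the variable $u\cdot v$ has density $\omega(r)=\frac{(m-1)c}2(1-r^2)^{(m-3)/2}$. Differentiation therefore gives $Kf=\nabla h_f$.

If $\chi$ is a harmonic of degree $\ell$, Fubini's theorem gives $\int h_f\chi\,d\sigma=\int f\cdot\nabla\mathcal C\chi\,d\sigma=\nu_\ell\int f\cdot\nabla\chi\,d\sigma$. Summing over an orthonormal basis of harmonics, we get
$$Kf=\sum_\chi\nu_{\deg\chi}\Big(\int f\cdot\nabla\chi\,d\sigma\Big)\nabla\chi.$$
The fields $\nabla\chi$ are orthogonal, with squared norms $1+n_{\deg\chi}$.

For $\chi$ of degree two, the plane with basis $n_2^{-1}\nabla_S\chi,\ \chi u$ is thus invariant under $L$, which acts on it by $M_2$. Its eigenvector for $\lambda$ is $\varphi$. On the orthogonal complement of these planes, both $\Pi$ and $K$ have norm at most one, so $L$ has norm at most $2<\lambda$. ∎

## 3. Mean-field trajectories: departure from isotropy and collapse

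Put $\gamma_t=\kappa\lambda^t$, $\chi_*(u)=(u^\parallel)^2-1/m$, and $\Theta_t=G_t/|G_t|$. The first lemma describes (4) as long as $\gamma_t$ is small.

**Lemma 4 (Perturbative phase).** *There is $\gamma_*>0$, depending only on $m$, such that the following holds whenever $\gamma_t\le\gamma_*$.*

*i) One has $|F_t(u)-u|\le C\gamma_t$. The law of $\hat F_t(u)$ under $\sigma$ has a density $p_t$ with $|p_t-1|\le C\gamma_t$.*

*ii) The odd maps $G_t$ and $\Theta_t$ are $(1+C\gamma_t)$-Lipschitz on $S$.*

*iii) One has $|G_t^\parallel(w)|\ge(1+\gamma_t/C)\,|w^\parallel|$ for all $w\in S$.*

*Proof.* We work in the Sobolev algebra $H=H^{2m}(S)$, with norm $\|(1-\Delta)^m\,\cdot\,\|_{L^2}$. We show inductively that $p_t$ exists, that $|F_t|=R_t\circ\hat F_t$ for some function $R_t$, and that $q_t=(p_t-1,R_t-1)^\top$ satisfies
$$q_t=\bar q_t+e_t,\qquad\bar q_t=\kappa\,M_2^t\,(m,1)^\top\chi_*,\qquad\|e_t\|_H\le C_1\gamma_t^2.\tag{5}$$
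For $t=0$ this follows by expanding $p_0(w)=|B^{-1}w|^{-m}/\det B$ and $R_0(w)=|B^{-1}w|^{-1}$.

Assume (5) at time $t$, and write $Q=\|q_t\|_H$. We have $G_t=\nabla h$ with $h=\mathcal C(p_tR_t)$. By Lemma 3, $\mathcal C$ is bounded from $H^{2m}$ to $H^{2m+2}$. Hence, in $H^{2m+1}$,
$$|G_t|=h+O(Q^2),\qquad\Theta_t=\mathrm{id}+\nabla_Sh+O(Q^2).$$
For small $Q$, the map $\Theta_t$ is thus a diffeomorphism of $S$, with Jacobian $J=1+\Delta h+O(Q^2)$ in $H$. Since $p_{t+1}\circ\Theta_t=p_t/J$ and $R_{t+1}\circ\Theta_t=|G_t|$, we obtain
$$q_{t+1}\circ\Theta_t=Mq_t+O(Q^2).$$
Here $M$ acts as $M_\ell$ in degree $\ell$, so $\|M\|\le1+2\sqrt2<4$ by Lemma 3.

Composition with $\Theta_t^{-1}$ has norm at most $1+O(Q)\le5/4$ on $H$. To see this, let $\Delta'$ be the Laplacian of the metric pulled back by $\Theta_t$. Then
$$[(1-\Delta)^m(\phi\circ\Theta_t^{-1})]\circ\Theta_t=(1-\Delta')^m\phi.$$
The coefficients of $\Delta'-\Delta$ are $O(Q)$ in $H^{2m-1}$. This operator therefore has norm $O(Q)$ from $H^j$ to $H^{j-2}$ for $2\le j\le2m$. Together with $J=1+O(Q)$, this gives the claimed bound.

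Also, $\bar q_{t+1}=M\bar q_t$ is a polynomial with coefficients $O(\gamma_t)$, so $\bar q_{t+1}\circ\Theta_t=\bar q_{t+1}+O(\gamma_tQ)$. Consequently,
$$\|e_{t+1}\|_H\le5\|e_t\|_H+C(\gamma_t+\|e_t\|_H)^2.$$
As $\lambda^2>6$, the induction closes if $C_1\ge4C$ and $\gamma_*\le1/C_1$ is small enough.

Statements i) and ii) follow from Sobolev embedding and $\sum_{s\le t}\gamma_s\le2\gamma_t$. For iii), equation (5) gives $h=1+b_t\chi_*+O(\gamma_t^2)$ in $C^2$, where $b_t\ge\gamma_t/C$ by the Perron–Frobenius theorem. The remainder is even in $w^\parallel$, so its partial derivative in that coordinate is $O(\gamma_t^2|w^\parallel|)$ on $S$. Hence
$$G_t^\parallel(w)=w^\parallel\big[1+b_t\big(2-1/m-(w^\parallel)^2\big)+O(\gamma_t^2)\big],$$
which proves iii) for small $\gamma_*$. ∎

We decrease $\gamma_*$ so that the quantities $C\gamma_t$ in i) and ii) never exceed $1/10$. For $0<\kappa\le\gamma_*$, let $t_*$ be the last time with $\gamma_t\le\gamma_*$. Then $t_*=\log_\lambda(1/\kappa)+O(1)$. Beyond $t_*$, a comparison principle replaces the expansion.

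**Lemma 5 (Collapse onto an axis).** *There is $\beta_*>1$, depending only on $m$, such that for $0<\kappa\le\gamma_*$, $n\ge0$ and $t=t_*+1+n$,*
$$|F_t^\parallel(u)|\ge|u^\parallel|,\qquad\frac{|F_t^\perp(u)|}{|F_t^\parallel(u)|}\le\beta_*^{-2n}\,\frac{|u^\perp|}{|u^\parallel|}\qquad(u^\parallel\ne0).\tag{6}$$
*Moreover, $(\sigma\otimes\sigma)\{|F_t(u)\cdot F_t(v)|\le\theta\}\to0$ as $\theta\to0$, uniformly in $t\ge0$ and $\kappa$.*

*Proof.* All the maps $F_t$ commute with the orthogonal transformations that preserve the line $\mathbb R\mathbf e_1$. Say that such a map $F$ has *tilt* $\beta\ge1$ if, whenever $u^\parallel>0$, we have $F^\parallel(u)\ge\beta u^\parallel$ and $F^\perp(u)$ equals $u^\perp$ times a number in $[0,1]$.

Suppose that $F_t$ has tilt $\beta$. Take $w$ with $w^\parallel>0$, let $e$ be the direction of $w^\perp$, and put
$$\Omega=\{v:\ w^\parallel|F_t^\parallel(v)|>|w^\perp\cdot F_t^\perp(v)|\}.$$
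Equality holds only on a null set. Averaging (4) over the symmetries gives
$$G_t^\parallel(w)=\frac1c\int_\Omega|F_t^\parallel|\,d\sigma,\qquad G_t^\perp(w)=\frac ec\int_{S\setminus\Omega}|e\cdot F_t^\perp|\,d\sigma,$$
with $G_t^\perp(w)=0$ if $w^\perp=0$.

Now replace $F_t$ by the linear map $\Lambda=\operatorname{diag}\{\beta,1,\dots,1\}$. The set $\Omega$ shrinks, the first integrand decreases, and the second increases. By (1), the resulting vector is $\Lambda^2w/|\Lambda w|$. Therefore
$$G_t^\parallel(w)\ge\frac{\beta^2w^\parallel}{|\Lambda w|},\qquad|G_t^\perp(w)|\le\frac{|w^\perp|}{|\Lambda w|}.\tag{7}$$
In particular, $G_t$ divides the ratio $|w^\perp|/|w^\parallel|$ by at least $\beta^2$. For $w=F_t(u)$, the direction of $\Lambda w$ is at least as close to the axis as $u$ is. So (7) also shows that $F_{t+1}$ has tilt $\beta$.

The map $F_0$ has tilt one, and hence so has every $F_t$. In particular $|\hat F_{t_*}^\parallel(u)|\ge|u^\parallel|$. By Lemma 4 iii), $F_{t_*+1}$ then has tilt $\beta_*=1+\gamma_*/(C\lambda)$. This proves (6).

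For the last claim, condition on $u^\parallel$ and $v^\parallel$. Then $F_t(u)\cdot F_t(v)=A+A'Z$, where $|A|\ge|u^\parallel v^\parallel|$ and $Z$ is the cosine of the angle between $u^\perp$ and $v^\perp$. The law of $Z$ is fixed, and it has no atoms since $m\ge3$. If $\theta\le1$ and $|u^\parallel v^\parallel|\ge2\sqrt\theta$, then $|A+A'Z|\le\theta$ forces $|A'|\ge\sqrt\theta$. This confines $Z$ to an interval of length at most $2\sqrt\theta$, and the claim follows. ∎

## 4. Finite groups over logarithmic time horizons

We compare each agent with its mean-field counterpart. Set
$$z_i(t)=F_t(u_i),\qquad v_i(t)=\hat z_i(t),\qquad f_i(t)=x_i(t)-z_i(t),\qquad\xi_t=\Psi_{z(t)}-G_t.$$

If $\gamma_t\le\gamma_*$, the points $v_j=v_j(t)$ are i.i.d. with density at most $1.1$. Write $d(u,w)=\min\{|u-w|,|u+w|\}$. With probability at least $1-C/N$, the following bounds hold for all $u,w\in S$:
$$\#\{j:|w\cdot v_j|\le\delta\}\le CN\delta,\tag{8}$$
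$$\#\{j:|w\cdot v_j|\le\delta,\ |u\cdot v_j|\le\delta\}\le\frac{CN\delta^2}{\delta+d(u,w)},\tag{9}$$
$$\#\{j:|w\cdot v_j|\le\delta,\ d(u,v_j)\le r\}\le CNr\min\{\delta,r\}.\tag{10}$$
Here $\delta\ge N^{-1/2}$ in (8), and $\delta,r\ge(\log N/N)^{1/2}$ in (9) and (10). Indeed, for $m\ge3$ the corresponding subsets of $S$ obey these bounds in measure, and Lemma 1 ii) applies.

Let $\rho=N^{-1/8}$ and $W(r)=\rho^{-1}\mathbf 1\{|r|\le\rho\}$. The finite counterpart of $L$ at time $t$ is the symmetric operator
$$(L_Nf)_i=\Pi_{v_i}f_i+\frac1N\sum_j\mathcal K(v_i,v_j)f_j,\qquad\mathcal K(u,v)=\frac{\operatorname{sgn}(u\cdot v)I+W(u\cdot v)\,vu^\top}c.$$
The next lemma is proved in the Appendix. Its uniformity in $f$ is essential, because $f(t)$ depends on the whole sample.

**Lemma 6 (Uniform linearization).** *There are $a,\delta_*\in(0,1)$, depending only on $m$, with the following property. Fix $t$ with $\gamma_t\le\gamma_*$ and $\delta\in[N^{-1/2},\delta_*]$, and write $z=z(t)$. Outside an event of probability $C\delta^a$, one has $\|L_N\|\le\lambda+C\gamma_t+C\delta^a$, and every array $f$ with $\|f\|_\infty\le\delta$ satisfies*
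$$\Big\|\big(\Psi_{z+f}(z_i+f_i)-\Psi_z(z_i)\big)_i-L_Nf\Big\|\le C\gamma_t\|f\|+C\delta^{1+a}.$$

The lemma assumes a bound on $\|f\|_\infty$ but returns only a mean square bound. To iterate it, we must also control the worst agent. Put
$$b=a/4,\qquad\eta_t=\lambda^tN^{-1/2},\qquad\delta_t=\eta_t^{1-b}.$$
Note that $\eta_{\tau_N}\to0$ is equivalent to $t_N-\tau_N\to+\infty$.

**Proposition 7 (Tracking the mean field).** *Let $\kappa=\kappa_N\ge0$ and the integers $\tau=\tau_N\ge1$ satisfy $\gamma_\tau\le\gamma_*$ and $\eta_\tau\to0$. Then, w.h.p. under $\mathbb P_\kappa$, one has $\|f(t)\|_\infty\le\delta_t$ for all $1\le t\le\tau$. Moreover, $\max_{1\le t\le\tau}\|f(t)\|/\eta_t=O_P(1)$.*

*Proof.* Fix $D\ge1$. By Lemma 1 i) and Markov's inequality, outside an event of probability $C/D$,
$$\|f(1)\|_\infty\le DN^{-1/2},\qquad\sup_w|\xi_t(w)|\le Dt^2N^{-1/2}\quad(1\le t\le\tau).\tag{11}$$
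We also assume (8)–(10), and the conclusions of Lemma 6 with $\delta=\delta_t$, at every time $1\le t\le\tau$. This excludes a further probability of at most $C\tau/N+C\sum_{t\le\tau}\delta_t^a=o(1)$.

Since $D$ is arbitrary, it suffices to argue on this event for large $N$. In the rest of the proof, constants may depend on $D$. For large $N$ we have $\delta_1^2\ge\log N/N$ and $\|f(1)\|_\infty\le\delta_1$. Suppose that $t<\tau$ and that $\|f(s)\|_\infty\le\delta_s$ for $1\le s\le t$.

*Step 1: the mean square error.* Since $(1-b)(1+a)\ge1+a/2$, Lemma 6 gives, for $s\le t$,
$$\|f(s+1)\|\le(\lambda+C\gamma_s)\|f(s)\|+C\eta_s^{1+a/2}+Ds^2N^{-1/2}.$$
Divide by $\eta_{s+1}$. The sums of $\gamma_s$, $\eta_s^{a/2}$ and $s^2\lambda^{-s}$ are bounded, so
$$\|f(s)\|\le C\eta_s\qquad(1\le s\le t+1).\tag{12}$$

*Step 2: the error of one agent.* Let $\Gamma_s=\Psi_{x(s)}-G_s$. We have $|z_i(s)|,|x_i(s)|\ge0.8$, and hence $|\hat x_i(s)-v_i(s)|\le\frac54|f_i(s)|$. Since $G_s$ depends only on the direction of its argument, Lemma 4 ii) gives
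$$|f_i(s+1)|\le\tfrac32|f_i(s)|+|\Gamma_s(\hat x_i(s))|.\tag{13}$$
For $w\in S$, the signs of $w\cdot x_k(s)$ and $w\cdot z_k(s)$ can differ only if $|w\cdot v_k(s)|\le2|f_k(s)|$. By (8), (11) and (12), for every $\theta\ge\eta_s$,
$$|\Gamma_s(w)|\le C\theta+\frac CN\#\{k:\ |w\cdot v_k(s)|\le2\delta_s,\ |f_k(s)|>\theta\}.\tag{14}$$

*Step 3: errors do not concentrate near an equator.* Fix any $w\in S$ and let $\mathcal J=\{j:|w\cdot v_j(t)|\le2\delta_t\}$. By (8), $|\mathcal J|\le CN\delta_t$. Put $\theta_s=\eta_s^{1-b/2}$ and $\mathcal B_s=\{k:|f_k(s)|>\theta_s\}$. By (12), $|\mathcal B_s|\le CN\eta_s^b$.

For $s<t$, let $P_s$ count the pairs $(j,k)\in\mathcal J\times\mathcal B_s$ with $|v_j(s)\cdot v_k(s)|\le4\delta_s$. The Cauchy–Schwarz inequality and (9) give
$$P_s^2\le|\mathcal B_s|\sum_{j,j'\in\mathcal J}\frac{CN\delta_s^2}{\delta_s+d(v_j(s),v_{j'}(s))}.$$
By Lemma 4 ii), $d(v_j(t),v_{j'}(t))\le C\,d(v_j(s),v_{j'}(s))$, so we may use distances at time $t$ in this sum. For each $j$, applying (10) at the radii $r=2^n\delta_s\le4$ yields
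$$\sum_{j'\in\mathcal J}\frac1{\delta_s+d(v_j(t),v_{j'}(t))}\le CN\sum_r\min\{\delta_t,r\}\le CN\delta_t|\log\delta_t|.$$
It follows that $P_s\le CN^2\theta_s\delta_t|\log\delta_t|$.

Apply (14) with $\theta=\theta_s$ at the points $\hat x_j(s)$, and sum over $j\in\mathcal J$. Every pair counted in this way is counted by $P_s$. Hence
$$\frac1N\sum_{j\in\mathcal J}|\Gamma_s(\hat x_j(s))|\le C\theta_s\delta_t|\log\delta_t|.$$
Now iterate (13), starting from (11). Since $\theta_{s+1}/\theta_s\ge\sqrt\lambda>3/2$, we obtain
$$\frac1N\sum_{j\in\mathcal J}|f_j(t)|\le C\theta_t\delta_t|\log\delta_t|.\tag{15}$$

*Step 4: closing the induction.* Use (14) at time $t$ with $\theta=\delta_t\eta_t^{b/4}$, and bound the count in it by (15) and Markov's inequality. This gives
$$\sup_{w\in S}|\Gamma_t(w)|\le C\delta_t\,\eta_t^{b/4}|\log\delta_t|=o(\delta_t),$$
uniformly in $t<\tau$. By (13), $\|f(t+1)\|_\infty\le(\frac32+o(1))\delta_t\le\delta_{t+1}$. ∎

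For isotropic data, the growth rate $\lambda$ is attained by typical samples.

**Proposition 8 (Exact growth rate).** *Let $\kappa=0$, $\tau=\tau_N\to\infty$ and $\eta_\tau\to0$. Then both $\|f(\tau)\|/\eta_\tau$ and its reciprocal are $O_P(1)$.*

*Proof.* Only the lower bound is new. Here $z_i(t)=u_i$, so neither $L_N$ nor the array $\xi=(\xi_t(u_i))_i$ depends on $t$. Take $\varphi$ from Lemma 3 with $\chi=\chi_*$, and identify it with the array $(\varphi(u_i))_i$.

By (17) in the Appendix, the integral operator with kernel $\mathcal K$ differs from $K$ by $O(\rho^{1/3})$. Therefore
$$\mathbb E\|L_N\varphi-\lambda\varphi\|^2\le C\rho^{2/3}+C/(N\rho^2)\le CN^{-1/12}.$$
By Lemma 6 and Proposition 7, w.h.p. $f(t+1)=L_Nf(t)+\xi+O(\eta_t^{1+a/2})$ for $1\le t<\tau$. Pairing with $\varphi$ and summing, we get
$$\frac{\langle f(\tau),\varphi\rangle}{\eta_\tau}=\frac{\sqrt N}\lambda\Big\langle f(1)+\frac\xi{\lambda-1},\varphi\Big\rangle+o_P(1).$$
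Next,
$$\langle f(1),\varphi\rangle=\frac1{N^2}\sum_{i,j}\varphi(u_i)\cdot\big(c^{-1}\operatorname{sgn}(u_i\cdot u_j)\,x_j(0)-u_i\big).$$
For $i\ne j$, the summand has mean zero given $g_i$. Its mean given $g_j$ is $|x_j(0)|\,h_\varphi(u_j)$, where $h_\varphi(u)=u\cdot L\varphi(u)=\lambda\chi_*(u)$. Hoeffding's decomposition thus gives
$$\langle f(1),\varphi\rangle=\frac\lambda N\sum_j|x_j(0)|\,\chi_*(u_j)+O_P(1/N).$$
The same holds for $\xi$, with $|x_j(0)|$ replaced by $1$. Hence
$$\frac{\langle f(\tau),\varphi\rangle}{\eta_\tau}=\frac1{\sqrt N}\sum_j\Big(|x_j(0)|+\frac1{\lambda-1}\Big)\chi_*(u_j)+o_P(1).$$
This converges in law to a nondegenerate Gaussian. Since $\|\varphi\|\le C$, the claim follows. ∎

## 5. Time to structural balance

We first consider one topic whose variance exceeds the others by a vanishing amount that still dominates the sampling noise.

**Proposition 9 (A weakly dominant topic).** *Fix $m\ge3$ and $0<\varepsilon<1/12$. There is a constant $C_\varepsilon$, depending only on $m$ and $\varepsilon$, such that if $\kappa_N\to0$ and $\sqrt N\kappa_N\to\infty$, then w.h.p. under $\mathbb P_{\kappa_N}$,*
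$$\big|T_\varepsilon-\log_\lambda(1/\kappa_N)\big|\le C_\varepsilon.$$

*Proof. Lower bound.* Consider the matrix with entries $\operatorname{sgn}(u_i\cdot u_j)$. Given the angle $\vartheta\in[0,\pi/2]$ between the lines spanned by $u_i$ and $u_j$, the triad $(i,j,k)$ has a negative sign product with probability $\vartheta/\pi$. The density of $\vartheta$ is proportional to the increasing function $\sin^{m-2}\vartheta$, so $\mathbb E\vartheta\ge\pi/4$. By the law of large numbers for U-statistics, at least a fraction $1/4-o_P(1)$ of the triads is unbalanced.

Let $\tau$ satisfy the hypotheses of Proposition 7. By that proposition and Lemma 4 i), w.h.p., for all $i,j$ and all $0\le t\le\tau$,
$$X_{ij}(t+1)=\operatorname{sgn}(u_i\cdot u_j)\quad\text{unless}\quad|u_i\cdot u_j|\le C(\gamma_\tau+\delta_\tau).\tag{16}$$
By (8), applied to the uniform points $u_j$, each agent has at most $CN(\gamma_\tau+\delta_\tau)$ such exceptions. So the fraction of unbalanced triads stays above
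$$1/4-C(\gamma_\tau+\delta_\tau)-o_P(1).$$
In an $\varepsilon$-balanced matrix this fraction is at most $3\varepsilon<1/4$. Take $\tau=t_*-n_0$, with $n_0$ a large constant depending on $m$ and $\varepsilon$. Then $\gamma_\tau\le\gamma_*\lambda^{-n_0}$ and $\eta_\tau=\gamma_\tau/(\sqrt N\kappa_N)\to0$, so $T_\varepsilon>\tau$ w.h.p.

*Upper bound.* Choose $r>0$ with $\sigma\{|u^\parallel|<r\}<\varepsilon/2$, and then $n$ with $\beta_*^{2n}r\ge2$. Let $\bar f_t=N^{-1}\sum_i|f_i(t)|$. Proposition 7 gives $\bar f_{t_*}=o_P(1)$. One step multiplies the largest norm by at most $1/c$. So w.h.p. all $x_i(t)$ and $z_i(t)$ with $t_*\le t\le t_*+n+1$ have norm at most $R=2c^{-n-1}$.

In this range, for any $\theta>0$, the fraction $\pi_t$ of pairs with $\operatorname{sgn}(x_i\cdot x_j)\ne\operatorname{sgn}(z_i\cdot z_j)$ satisfies
$$\pi_t\le\frac{\#\{(i,j):|z_i(t)\cdot z_j(t)|\le\theta\}}{N^2}+\frac{2R\bar f_t}\theta,$$
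and moreover
$$\bar f_{t+1}\le\frac{\bar f_t+2R\pi_t}c+\sup_w|\xi_t(w)|.$$
By the last claim of Lemma 5 and by Lemma 1 i), $\bar f_t=o_P(1)$ implies $\bar f_{t+1}=o_P(1)$. Thus $\bar f_t=o_P(1)$ at $t=t_*+n+1$.

At that time, (6) shows that every agent with $|u_i^\parallel|\ge r$ has $|z_i^\parallel|-|z_i^\perp|\ge r/2$. Hence w.h.p. at least $(1-\varepsilon)N$ agents have $|x_i^\parallel|>|x_i^\perp|$. Any two of them satisfy $\operatorname{sgn}(x_i\cdot x_j)=\operatorname{sgn}(x_i^\parallel)\operatorname{sgn}(x_j^\parallel)$, so $T_\varepsilon\le t_*+n+2$. ∎

We can now return to the initial conditions simulated in [5].

**Theorem 10 (Main theorem).** *Fix $m\ge3$, and let the entries of $\mathbf Y(0)$ be independent standard Gaussians. Set*
$$t_N=\frac{\log N}{2\log\lambda},\qquad\alpha=\frac{\log(1/c)}{2\log\lambda}.$$

*i) Let $\tau_N\ge1$ be integers with $t_N-\tau_N\to+\infty$, and fix $0\le\varepsilon<1/12$. Then w.h.p. every agent changes only $o(N)$ of its appraisals up to time $\tau_N$, and $T_0\ge T_\varepsilon>\tau_N$.*

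*ii) For every $\varepsilon>0$ and every constant $s$,*
$$\liminf_{N\to\infty}\mathbb P_0(T_\varepsilon\le t_N-s)>0.$$
*Consequently, for $0<\varepsilon<1/12$, one has $\mathbb P_0(T_\varepsilon\le\tau_N)\to0$ if and only if $t_N-\tau_N\to+\infty$.*

*iii) The final opinions satisfy $\lim_{t\to\infty}\max_{i,j}|Y_{ij}(t)|=O_P(N^{-\alpha})$.*

*Proof.* i) Proposition 7 applies with $\kappa=0$ and $\tau=\tau_N$. So (16) holds with $\gamma_\tau=0$ and $\delta_\tau\to0$. The count of exceptions and of triads that follows (16) gives both claims.

ii) We may assume $\varepsilon<1/12$. A Gaussian integral gives
$$\mathbb E_0\Big(\frac{d\mathbb P_\kappa}{d\mathbb P_0}\Big)^2=\prod_{k=1}^m\big(1-(1-B_{kk}^2)^2\big)^{-N/2}\le e^{CN\kappa^2}.$$
By the Cauchy–Schwarz inequality, the events $E_N=\{T_\varepsilon\le t_N-s\}$ satisfy
$$\mathbb P_\kappa(E_N)^2\le e^{CN\kappa^2}\,\mathbb P_0(E_N).$$
Suppose that $\mathbb P_0(E_N)\to0$ along a subsequence. Choose $\kappa_N\to0$ with $\sqrt N\kappa_N\to\infty$ so slowly that $\mathbb P_{\kappa_N}(E_N)\to0$ along it. However,
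$$t_N-\log_\lambda(1/\kappa_N)=\log_\lambda(\sqrt N\kappa_N)\to\infty,$$
so Proposition 9 gives $\mathbb P_{\kappa_N}(E_N)\to1$. This is a contradiction. The equivalence then follows with i).

iii) By (3), $\max_{i,j}|Y_{ij}(t)|$ is nonincreasing, as observed in [5]. By Proposition 7, whenever $t_N-\tau_N\to+\infty$, its value at time $\tau_N$ is w.h.p. at most
$$Cc^{\tau_N}=Cc^{-(t_N-\tau_N)}N^{-\alpha}.$$
Since $t_N-\tau_N$ may diverge arbitrarily slowly, the claim follows. ∎

**Remark 11.** The constants take the following rounded values.

| $m$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| $\lambda$ | 2.656 | 2.727 | 2.773 | 2.806 | 2.877 |
| $\alpha$ | 0.355 | 0.427 | 0.481 | 0.523 | 0.640 |

For $m\ge7$ we have $1/c\ge16/5>\lambda$. Thus $\alpha>1/2$ exactly when $m\ge6$. In that range the final opinions are negligible compared with the average of the initial ones, which has order $N^{-1/2}$. For every fixed $m\ge3$, both long term behaviors identified in [5] leave a large Gaussian group with opinions close to zero.

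The time scale depends on the initial law, and not only on its mean and covariance.

**Example 12 (Binary opinions).** Fix an odd $m\ge3$, and let the entries of $\mathbf Y(0)$ be independent uniform signs. Then $T_0>\tau_N$ w.h.p. for every $\tau_N=o(\sqrt N)$.

To prove this, group the agents by their initial row $w\in\{-1,1\}^m$, and let $\pi_w$ be the frequency of $w$. As long as the appraisals are unchanged, the $2^m\times m$ matrix of group opinions is multiplied at each step by $A_N=[\operatorname{sgn}(w\cdot w')\pi_{w'}]$. This matrix is within $O_P(N^{-1/2})$ of the symmetric matrix $A=2^{-m}[\operatorname{sgn}(w\cdot w')]$.

The eigenvalues of $A$ are the Fourier coefficients of the majority function. Since majority is odd and monotone, none exceeds in modulus the common degree-one coefficient $\mu>0$ [14]. The $m$ initial columns are eigenvectors for $\mu$. Uniformly in $t\le\tau_N$, in spectral norm,
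$$\|(A_N/\mu)^t-(A/\mu)^t\|\le\big(1+O_P(N^{-1/2})\big)^t-1=o_P(1).$$
As $|w\cdot w'|\ge1$, induction on $t$ shows that w.h.p. no appraisal changes up to time $\tau_N$. Finally, w.h.p. all groups are nonempty. Then $\mathbf X(1)$ has rank at least $m$, so it is not balanced.

## 6. Conclusion

For Gaussian opinions on a fixed number $m\ge3$ of topics, the finite-time convergence of the bandwagon bias model cannot be made uniform in the size of the group. Sampling fluctuations of order $N^{-1/2}$ grow by the factor $\lambda$ per step, and the appraisal network remains essentially unchanged until they become macroscopic. Meanwhile the opinions lose a power of $N$ in magnitude.

The threshold $t_N$ is exact for approximate balance in the sense of Theorem 10 ii). For isotropic data, we have not proved that approximate balance follows with probability tending to one. We have also not bounded the time needed by the last $\varepsilon N$ agents.

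## Appendix: proof of Lemma 6

Take $a=1/(24(4m+3))$ and $\zeta=\delta^{2a}$, so that $\zeta^{4m+3}=\delta^{1/12}$. Note that $\rho\le\delta^{1/4}$, and that $N\ge\delta_*^{-2}$ is large. Write $\gamma=\gamma_t$ and $W_{ij}=W(v_i\cdot v_j)$.

We assume (8), which gives $N^{-1}\sum_jW_{ij}\le C$ for all $i$. We also assume that the bounded families used in Steps 4 and 5 have sampling error at most $N^{-3/8}$ times their uniform bound. By Lemma 1, these assumptions fail with probability at most $CN^{-1/8}\le C\delta^a$.

*Step 1: kernels supported near the equator.* Put $\psi_s(r)=\operatorname{sgn}(r+s)-\operatorname{sgn}(r)$. By the Funk–Hecke formula, a kernel $k(u\cdot v)$ multiplies harmonics of degree $\ell$ by $\int kP_\ell\,\omega\,dr$. Here $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. The Funk transform multiplies them by $P_\ell(0)$.

For $m\ge3$, $\ell\ge1$ and $|r|\le1/2$, one has $|P_\ell(r)|\le C\ell^{-1/2}$ [15, Chapter 2]. Bernstein's inequality gives $|P_\ell'(r)|\le C\ell$. Hence
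$$|P_\ell(r)-P_\ell(0)|\le C\min\{\ell^{-1/2},\ell|r|\}\le C|r|^{1/3}.$$
Now $\int\psi_s=2s$, $\int W=2$ and $2\omega(0)=(m-1)c$. Identifying kernels with operators on $L^2(\sigma)$, we get, for $|s|\le1/2$,
$$\|\psi_s-s(m-1)c\,\mathcal F\|_{\rm op}\le C|s|^{4/3},\qquad\|W-(m-1)c\,\mathcal F\|_{\rm op}\le C\rho^{1/3}.\tag{17}$$
For $|s|\le4\delta$, the kernel $k_s=\psi_s-sW$ therefore satisfies
$$\|k_s\|_{\rm op}\le C\delta^{13/12},\qquad\mathbb E\,k_s(v_1\cdot v_2)^2\le C(\delta+\delta^2/\rho)\le CN\delta^3.$$

*Step 2: sampling.* For an $N\times N$ matrix $E$, define the cut norm
$$\|E\|_\square=N^{-2}\max_{I,J}\Big|\sum_{i\in I,\,j\in J}E_{ij}\Big|.$$
Following the proof of [9, Theorem 1.5], we show that
$$\mathbb E\,\big\|[k_s(v_i\cdot v_j)]\big\|_\square\le C\delta^{13/12}.\tag{18}$$
The diagonal of this matrix vanishes. Split the agents at random into a set of rows and a set of columns, so that each off-diagonal entry is kept with probability $1/4$. The cut norm is convex, and it does not decrease when rows or columns are added. At the price of a factor 4, we may thus replace the column points by an independent sample $v_1',\dots,v_N'$.

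The cut norm is then at most $\sup_{|\beta_j|\le1}N^{-1}\sum_i|\phi_\beta(v_i)|$, where $\phi_\beta(v)=N^{-1}\sum_j\beta_jk_s(v\cdot v_j')$. Let $\epsilon_i$ be independent random signs. By symmetrization and the contraction principle [16, Chapter 4], replacing the average over $i$ by an expectation $\mathbb E_v$ costs, in expectation, at most
$$2\,\mathbb E\sup_\beta\frac1N\sum_i\epsilon_i\phi_\beta(v_i)=\frac2{N^2}\sum_j\mathbb E\Big|\sum_i\epsilon_ik_s(v_i\cdot v_j')\Big|\le C\delta^{3/2}.$$
By duality,
$$\sup_\beta\mathbb E_v|\phi_\beta(v)|=\sup_{|g|\le1}\frac1N\sum_j\big|\mathbb E_v[g(v)k_s(v\cdot v_j')]\big|.$$
The same argument replaces the average over $j$ by an expectation, at the same cost. What remains is at most $C\|k_s\|_{\rm op}$, since $p_t$ is bounded. This proves (18).

*Step 3: all perturbations at once.* Consider the grid $\zeta\delta\mathbb Z\cap[-4\delta,4\delta]$, which has at most $C/\zeta$ points. By (18) and Markov's inequality, outside an event of probability $C\zeta$, every grid point $s$ satisfies
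$$\big\|[k_s(v_i\cdot v_j)]\big\|_\square\le\zeta^{-2}\delta^{13/12}=\zeta^{4m+1}\delta.$$

Now let $\|f\|_\infty\le\delta$, and put $x=z+f$ and $\tilde f_i=f_i/|z_i|$. Then
$$\operatorname{sgn}(x_i\cdot x_j)=\operatorname{sgn}(v_i\cdot v_j)+s_{ij}W_{ij}+E_{ij},$$
where
$$s_{ij}=\tilde f_i\cdot v_j+v_i\cdot\tilde f_j+\tilde f_i\cdot\tilde f_j\in[-3\delta,3\delta],\qquad E_{ij}=k_{s_{ij}}(v_i\cdot v_j).$$
Partition the agents into at most $C\zeta^{-2m}$ classes, on each of which $(v_i,\tilde f_i/\delta)$ varies by at most $\zeta$. On each pair of classes there are grid points $s^-\le s_{ij}\le s^+$ with $s^+-s^-\le C\zeta\delta$. Since $\psi_s$ is nondecreasing in $s$,
$$k_{s^-}(v_i\cdot v_j)-C\zeta\delta W_{ij}\le E_{ij}\le k_{s^+}(v_i\cdot v_j)+C\zeta\delta W_{ij}.$$
Summing over the at most $C\zeta^{-4m}$ pairs of classes gives $\|E\|_\square\le C\zeta\delta$.

The vectors $N^{-1}\sum_jE_{ij}x_j$ therefore have average norm at most $C\zeta\delta$. By (8), each has norm at most $C\delta$. Their root mean square is thus at most $C\zeta^{1/2}\delta=C\delta^{1+a}$.

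*Step 4: the linear term.* We have
$$\Psi_x(x_i)-\Psi_z(z_i)=\frac1{cN}\sum_j\big[\operatorname{sgn}(v_i\cdot v_j)f_j+W_{ij}s_{ij}x_j+E_{ij}x_j\big].$$
By Lemma 4 i),
$$s_{ij}x_j=(f_i\cdot v_j+v_i\cdot f_j)\,v_j+O\big((\gamma+\delta)(|f_i|+|f_j|)\big).$$
The symmetric matrix $[W_{ij}/N]$ has bounded row sums, so this remainder contributes at most $C(\gamma+\delta)\|f\|$. The sampling bound for the family $v\mapsto W(u\cdot v)vv^\top$ gives
$$\frac1{cN}\sum_jW_{ij}v_jv_j^\top=\Pi_{v_i}+O(\gamma+\rho).$$
Together with Step 3, this proves the linearization estimate.

*Step 5: the norm of $L_N$.* Suppose that $L_Nf=\mu f$, with $\|f\|=1$ and $|\mu|\ge2$. Extend $f$ to the sphere by
$$\phi(u)=(\mu I-\Pi_u)^{-1}\frac1N\sum_j\mathcal K(u,v_j)f_j,$$
so that $\phi(v_i)=f_i$. For $n=1,2$, the family
$$v\mapsto\mathcal K(u,v)(\mu I-\Pi_v)^{-n}\mathcal K(v,w),\qquad u,w\in S,\quad|\mu|\ge2,$$
is semialgebraic and bounded by $C\rho^{-2}$. Its sampling error is thus at most $C\rho^{-2}N^{-3/8}=C\rho$. Substituting the definition of $\phi$, and using $n=2$ and $n=1$ respectively, we obtain
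$$\int|\phi|^2p_t\,d\sigma=1+O(\rho),\qquad\int\mathcal K(u,v)\phi(v)p_t(v)\,d\sigma(v)=(\mu I-\Pi_u)\phi(u)+O(\rho).$$
By (17) and $|p_t-1|\le C\gamma$, it follows that
$$\|(L-\mu)\phi\|_{L^2}\le C(\gamma+\rho^{1/3})\|\phi\|_{L^2}.$$
Lemma 3 now gives $|\mu|\le\lambda+C\gamma+C\delta^a$. Since $L_N$ is symmetric, this bounds its norm. ∎
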